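\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\def\Re{\mathbf{R}}
\def\Ze{\mathbf{Z}}
\def\E{\mathbf{E}}
\def\U{\mathcal{U}}
\def\R{\mathcal{R}}
\def\Rmon{\mathcal{R}^{\mathrm{mon}}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\one{\mathbf{1}}
\def\ep{\varepsilon}
\def\rev{\trianglerighteq}
\DeclareMathOperator{\diam}{diam}
\newcommand{\df}[1]{\textit{#1}}
\newcommand{\norm}[1]{\| #1 \|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title[Identifying Lipschitz Preferences]{Identifying Lipschitz Preferences from Fixed Questionnaires: Sharp Rates and the Anomaly of Two Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A subject chooses, without error, between pairs of bundles in $[0,1]^n$. His marginal utilities lie between two given positive bounds. We determine, up to constant factors, how many questions a deterministic experiment needs to identify his preference within Hausdorff distance $\ep$. With $n\geq 3$ goods the answer is $\ep^{-n}$, whether or not the questions depend on earlier answers. With two goods, a questionnaire fixed in advance needs $\ep^{-2}\log^3(1/\ep)$ questions, and that many suffice, while two rounds bring the number down to $\ep^{-2}$. The obstruction arises for the simplest subjects: every substantially shorter questionnaire confuses most linear preferences in the class with a Lipschitz preference more than $\ep$ away.
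\end{abstract}
\maketitle

\section{Introduction}

A subject holds a preference over bundles of $n$ goods, and an experimenter wants to know what it is. She may show him pairs of bundles and record which one he picks. \citet{CEL18}, henceforth CEL, give conditions under which this works in the limit: as she proceeds down a fixed list of pairs, the diameter of the set of monotone preferences that rationalize her data tends to zero. How fast can it tend to zero, if the list is chosen as well as possible? And what does she lose by fixing the list before she meets the subject?

We answer both questions for the Lipschitz class in CEL's Example 20, restricted to the unit cube. These are the preferences that have a utility function whose marginal utilities lie between given bounds $0<a<b$. Choices are free of error, and the distance between preferences is the Hausdorff distance, which metrizes closed convergence.

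An example shows that the list matters. Take two goods and a target accuracy $\ep$. Comparing all pairs in an $\ep$-grid takes about $\ep^{-4}$ questions. Comparing each grid point with a ``price list'' of bundles on the diagonal takes about $\ep^{-3}$. One does better by comparing each bundle with a short list of nearby bundles, those with a longer list farther away, and so on up to the diagonal, leaving the rest to transitivity. The drawback is that errors add up along the chain. Our main theorem says that, with two goods, no arrangement of the questions avoids this accumulation.

There are three groups of results.

First, a questionnaire of $k$ suitably chained questions confines \emph{every} continuous, strictly monotone rationalization to within $O(k^{-1/n})$ of the subject's preference when $n\geq3$, and to within $O(\sqrt{(\log k)^3/k})$ when $n=2$.

Second, these rates are optimal, including the power of the logarithm. Given any $k$ questions about two goods, most linear preferences in the class produce the same answers as another member of the class at distance at least a constant times $\sqrt{(\log k)^3/k}$. This holds even if the subject reports his indifferences.

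Third, two rounds of questions achieve the rate $k^{-1/2}$ with two goods, and no adaptive experiment beats $k^{-1/n}$. So, for $n\geq 2$, adapting the questions to the answers saves more than a constant factor if and only if there are exactly two goods.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses them. Section~\ref{sec:general} states the geometric theorem behind the lower bound. Proofs are in the appendices.

\subsection*{Literature Review}
The closest work is CEL, whose Theorem 10 is the qualitative statement that we quantify. Its published successor \citep{CEL21} adds a model with random pairs and mistaken choices, and gives sufficient sample sizes in terms of VC dimension. \citet{CEL23} do the same for utility functions, including Lipschitz ones. These bounds do not optimize over experiments or show that any number of questions is necessary. They are also uninformative for the full Lipschitz class, whose VC dimension is infinite. \citet{KMP} show, without a rate, that monotonicity eventually reveals each strict comparison between interior bundles. For demand data, the corresponding questions go back to \citet{MC78} and \citet{Varian}.

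In machine learning, \citet{JN} compare adaptive and random queries for ranking finitely many points by their distance from an unknown ideal point. \citet{EJ} study how accurately all triplet comparisons locate points on a line. Their upper bound also accumulates errors over dyadic scales, and their lower bound matches it up to subpolynomial factors.

Several ingredients of our proofs are borrowed. Chaining indifferences is a familiar elicitation device \citep{WD}, and our dyadic arrangement resembles the fast Radon transform of \citet{Brady}. Building a rationalization from cheapest paths is in the tradition of \citet{Afriat}. Controlling vertical differences by horizontal ones in the Heisenberg group is the theme of \citet{CKN} and \citet{NY}, and the same geometry of point-line pairs is used by \citet{CPZ}. We also use the near independence of lacunary sums \citep{Kac} and the chaining method of \citet{Dudley}. Apart from textbook facts, the only outside result that the proofs invoke is the Azuma--Hoeffding inequality.

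\section{Model}\label{sec:model}

\subsection{Basic definitions and notational conventions}
Fix $n\geq2$ and $0<a<b$. The set of alternatives is $X=[0,1]^n$. We write $\norm{\cdot}$ for the sup norm, $\one=(1,\dots,1)$, $x\geq y$ for coordinatewise dominance, and $x\gg y$ for strict dominance in every coordinate. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n$, $a$ and $b$. We write $f\asymp g$ if $\kappa g\leq f\leq Cg$.

A \df{preference} is a complete and transitive relation on $X$. Let $\Rmon$ be the set of preferences that are continuous (closed in $X\times X$) and strictly monotone ($x\gg y$ implies $x\succ y$). For such a preference, $x\geq y$ implies $x\succeq y$, by continuity. Each $x$ is therefore indifferent to a unique bundle $m_\succeq(x)\one$. The function $m_\succeq$ represents $\succeq$, and we call it the \df{diagonal utility}. As in CEL, $\delta_C$ is the Hausdorff distance between closed subsets of $X\times X$. Diameters refer to $\delta_C$.

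Let $\U$ be the set of functions $u:X\to\Re$ such that
\[
a(y_i-x_i)\leq u(y_i,x_{-i})-u(x_i,x_{-i})\leq b(y_i-x_i)\quad\text{whenever }x_i<y_i .
\]
The preferences they represent form the set $\R\subseteq\Rmon$ of \df{Lipschitz preferences}.

\subsection{The model}
The subject has a preference $\succeq^*\in\R$. For a pair $B=\{x,y\}$, let $c_\succeq(B)$ be the set of $\succeq$-best elements of $B$. When shown $B$, the subject reports a nonempty set $c(B)\subseteq c_{\succeq^*}(B)$. We abbreviate this as $c\sqsubseteq c_{\succeq^*}$.

A \df{questionnaire} is a finite set $\Sigma$ of pairs. A preference $\succeq$ \df{weakly rationalizes} $(\Sigma,c)$ if $c(B)\subseteq c_\succeq(B)$ for all $B\in\Sigma$, and \df{strongly rationalizes} it if equality holds. Define
\begin{align*}
\cP(\Sigma,\succeq^*)&=\{\succeq\in\Rmon:\ \succeq\text{ weakly rationalizes }(\Sigma,c)\text{ for some }c\sqsubseteq c_{\succeq^*}\},\\
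\cQ(\Sigma,\succeq^*)&=\{\succeq\in\R:\ \succeq\text{ strongly rationalizes }(\Sigma,c_{\succeq^*})\}.
\end{align*}
Then ${\succeq^*}\in\cQ\subseteq\cP$. Our upper bounds concern $\cP$: the experimenter assumes only continuity and monotonicity, and need not observe indifference. Our lower bounds concern $\cQ$: she knows $a$ and $b$, and does observe indifference.

An \df{$r$-round experiment} is a deterministic rule that presents $r$ questionnaires in turn, each depending on the earlier answers, and then outputs an estimate. It has \df{accuracy} $\ep$ if the estimate is within $\delta_C$-distance $\ep$ of $\succeq^*$ for all $\succeq^*\in\R$ and $c\sqsubseteq c_{\succeq^*}$. Let $N_r(\ep)$ be the least $k$ such that some $r$-round experiment of accuracy $\ep$ never asks more than $k$ questions. For $r=\infty$ the number of rounds is unrestricted.

\section{Results}\label{sec:results}

\subsection{Motivation}
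The following rough count explains the rates. Cover $X$ by lines parallel to the diagonal, spaced $r$ apart. Suppose we want to calibrate each line, with precision $\eta$, against a neighbor in the family spaced $2r$ apart. There are about $r^{1-n}$ lines, with $1/\eta$ points on each. By monotonicity, each point needs a price list of about $r/\eta$ entries. So scale $r$ costs $r^{2-n}\eta^{-2}$ questions.

There are $J\approx\log(1/\ep)$ scales, and their precisions must add up to $\ep$. When $n\geq3$, coarse scales are cheap, and the finest scale determines the cost. When $n=2$, all scales are equally expensive. The best choice is then $\eta=\ep/J$, at a total cost of $J^3\ep^{-2}$. This suggests the rate
\[
\rho_2(k)=\sqrt{\frac{(\log k)^3}{k}},\qquad \rho_n(k)=k^{-1/n}\quad(n\geq3).
\]

\subsection{Fixed questionnaires}

\begin{theorem}\label{thm:upper}
For each $k\geq2$ there is a questionnaire $\Sigma$ with at most $k$ pairs, not depending on $a$ or $b$, such that $\diam\cP(\Sigma,\succeq^*)\leq C\rho_n(k)$ for every $\succeq^*\in\R$.
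\end{theorem}

For $n\geq3$, the matching lower bound is the standard one that comes from an unsampled region.

\begin{proposition}\label{prop:volume}
Let $\succeq^*$ have a linear utility with coefficients in $(a,b)$. There is $\kappa>0$, depending also on these coefficients, such that $\diam\cQ(\Sigma,\succeq^*)\geq\kappa k^{-1/n}$ whenever $k\geq 1$ and $\Sigma$ involves at most $k$ distinct alternatives.
\end{proposition}

For $n=2$ this leaves a gap, and one might hope that a less regular design would make the errors at different scales small simultaneously. Our main result rules this out. For $\mu\in(a/b,b/a)$, let $\succeq_\mu\in\R$ be represented by $\mu x_1+x_2$.

\begin{theorem}\label{thm:lower}
Let $n=2$. For every $\eta>0$ there is $\kappa=\kappa(\eta,a,b)>0$ with the following property. If $k\geq16$ and $\Sigma$ is any questionnaire with at most $k$ pairs, then
\[
\diam\cQ(\Sigma,\succeq_\mu)\geq\kappa\sqrt{\frac{(\log k)^3}{k}}
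\]
for all $\mu\in(a/b,b/a)$ outside a set of Lebesgue measure at most $\eta$.
\end{theorem}

\subsection{Adaptive experiments}

\begin{theorem}\label{thm:rounds}
For all sufficiently small $\ep>0$,
\[
N_1(\ep)\asymp\begin{cases}\ep^{-2}\log^3(1/\ep)&\text{if }n=2,\\ \ep^{-n}&\text{if }n\geq3,\end{cases}
\qquad\text{and}\qquad N_2(\ep)\asymp N_\infty(\ep)\asymp\ep^{-n}.
\]
\end{theorem}

\subsection{Sequences of experiments}
CEL work with a single sequence of pairs $B_1,B_2,\dots$, and let $\Sigma_k=\{B_1,\dots,B_k\}$. They assume that the sequence is \df{exhaustive}: the set $\bigcup_kB_k$ is dense, and every pair from it appears.

\begin{corollary}\label{cor:seq}
There is an exhaustive sequence with $\diam\cP(\Sigma_k,\succeq^*)\leq C\rho_n(k)$ for all $k\geq2$ and all $\succeq^*\in\R$. If $n=2$, then every sequence of pairs satisfies
\[
\limsup_{k\to\infty}\frac{\diam\cQ(\Sigma_k,\succeq_\mu)}{\rho_2(k)}>0\quad\text{for almost every }\mu\in(a/b,b/a).
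\]
\end{corollary}

Together with Proposition~\ref{prop:volume}, this shows that $\rho_n$ is the best rate that can be attached to CEL's conclusion for Lipschitz subjects. Allowing the constant to depend on the subject does not help.

\section{Discussion}\label{sec:discussion}

\subsection{The order of the questions}
Exhaustiveness says nothing about speed. The obvious enumeration finishes all comparisons among the alternatives seen so far before it introduces a new one. Its first $k$ pairs involve $O(\sqrt k)$ alternatives, so by Proposition~\ref{prop:volume} its rate is at best $k^{-1/(2n)}$.

\subsection{Utility functions}
The same rates hold for recovering the diagonal utility in the sup norm. The upper bounds are proved in that norm, and the lower bounds transfer by Lemma~\ref{lem:metric}(2).

\subsection{Other two-dimensional environments}
Theorem~\ref{thm:lower} survives a monotone bi-Lipschitz change of each coordinate, with different constants and different bounds on marginal utility. It therefore applies to families that become linear after such a change. Examples are Cobb--Douglas preferences on a rectangle away from the axes, and two-state subjective expected utility with a fixed bi-Lipschitz index. Another is exponential discounting of dated rewards on a rectangle, when the logarithm of the reward utility is fixed and bi-Lipschitz.

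\subsection{What the theorems do not say}
The preference confused with $\succeq_\mu$ is Lipschitz, but need not be linear or convex. An experimenter willing to assume linearity needs only $O(1/\ep)$ questions. We do not treat mistakes in choice, and we have not optimized the constants. Finally, Theorem~\ref{thm:lower} bounds the identified set for each realization of a random questionnaire, but we make no claim about the expected error of a particular estimator under a random design.

\section{General Results}\label{sec:general}

Theorem~\ref{thm:lower} follows from a statement about arbitrary networks in the plane. Write points of $\Re^2$ as $z=(s,t)$, and let $\ell_\theta(z)=t-\theta s$ for $\theta\in[0,1]$. Let $\Sigma$ be a finite set of pairs of points. A \df{route} is a finite sequence of points in which each step is of one of two kinds:
\begin{itemize}
\item a \df{walk} from any $(s,t)$ to any $(s',t')$, at cost $|s-s'|+|t-t'|$;
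\item a \df{jump} from $z$ to $z'$, where $\{z,z'\}\in\Sigma$, at cost $|\ell_\theta(z)-\ell_\theta(z')|$.
\end{itemize}
Let $D_\theta(p,q)$ be the least cost of a route from $p$ to $q$. This is a pseudometric. It is enough to consider routes that alternate walks and jumps and never repeat a jump. Hence the minimum is attained, and it is continuous in $(\theta,p,q)$.

If $\ell_\theta$ is the subject's utility, a cheap jump is a question on which he is nearly indifferent. The next result says that two typical points on an indifference line cannot be linked very cheaply.

\begin{theorem}\label{thm:network}
There is an absolute constant $C$ with the following property. Let $k\geq16$, $L=\lfloor\frac14\log_2k\rfloor$ and $0<\gamma\leq1/12$. Let $\Sigma$ be any set of at most $k$ pairs in $\Re^2$. Draw $(\sigma,\theta,\tau)$ uniformly from $[0,1]^3$, and put $p=(\sigma,\tau)$ and $q=(\sigma+1,\tau+\theta)$. Then
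\[
\Pr\left(D_\theta(p,q)<(\gamma L)^{3/2}k^{-1/2}\right)\leq C\gamma^{1/5}.
\]
\end{theorem}

A cheap route must find nearly level jumps at most of the $L$ scales that it crosses. At any given height, such jumps are rare. The difficulty is that the route may drift up and down to find them, and that $\Sigma$ may have been designed to line them up. The proof writes a vertical displacement as a commutator of two motions: sliding $p$ along its indifference line, and turning the line about $p$. Each motion acts almost independently on different scales, whatever $\Sigma$ is. This yields enough concentration to control all drifting routes at once.

\appendix

\section{About the Distance between Preferences}

\begin{lemma}\label{lem:metric}
Let $u\in\U$ represent $\succeq^*$, and let $\succeq\in\Rmon$. Write $m^*$ and $m$ for their diagonal utilities. Then
\begin{enumerate}
\item $m^*$ is $(b/a)$-Lipschitz;
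\item $\delta_C(\succeq,\succeq^*)\leq(2nb/a)\norm{m-m^*}$;
\item if $p\succeq q$, then $\delta_C(\succeq,\succeq^*)\geq(u(q)-u(p))/(2nb)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $u$ is $nb$-Lipschitz, and $t\mapsto u(t\one)$ has difference quotients in $[na,nb]$. This gives (1).

For (2), let $\ep=\norm{m-m^*}$. Given $x$, let $x'$ be the coordinatewise minimum of $x+(2nb\ep/a)\one$ and $\one$. If $x'=\one$, then $x'$ is a best alternative for both preferences. Otherwise some coordinate has increased by $2nb\ep/a$, so $u(x')\geq u(x)+2nb\ep$ and $m^*(x')\geq m^*(x)+2\ep$. In either case, $x\succeq^*y$ implies $x'\succeq y$, and $x\succeq y$ implies $x'\succeq^*y$.

For (3), take $(p',q')$ within distance $\delta_C(\succeq,\succeq^*)$ of $(p,q)$ with $u(p')\geq u(q')$, and use the Lipschitz bound on $u$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

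For $s\in[-1,1]^{n-1}$ and $t\in\Re$, let $\xi_s(t)\in X$ be obtained from $(t+s_1,\dots,t+s_{n-1},t)$ by truncating each coordinate to $[0,1]$. The curve $\xi_s$ is nondecreasing and $1$-Lipschitz. It equals $0$ for $t\leq-1$ and $\one$ for $t\geq2$. Moreover,
\begin{equation}\label{eq:dom}
\xi_{s'}(t+r)\geq\xi_s(t)\geq\xi_{s'}(t-r)\quad\text{if }\norm{s-s'}\leq r.
\end{equation}
Let $r_j=2^{-j}$ and $\Lambda_j=(r_j\Ze\cap(-1,1))^{n-1}$, so that $\Lambda_0=\{0\}$. For $j\geq 1$ and $s\in\Lambda_j$, let $\hat s\in\Lambda_{j-1}$ be obtained by rounding each coordinate toward zero. Then $\norm{s-\hat s}\leq r_j$.

Write $x\rev y$ if there is a finite chain from $x$ to $y$ in which each alternative either dominates the next or was chosen when paired with it. Then $x\rev y$ implies $x\succeq y$ for every weak rationalization $\succeq\in\Rmon$, including $\succeq^*$. Say that the data \df{calibrate level $j$ with mesh $\eta$} if for all $s\in\Lambda_j$ and $t\in\eta\Ze$ there is $t'\in\Re$ with
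\begin{equation}\label{eq:bracket}
\xi_{\hat s}(t'+\eta)\rev\xi_s(t)\rev\xi_{\hat s}(t').
\end{equation}
For $t\leq-1$ or $t\geq2$ this is automatic, with $t'=-1$ or $t'=2$.

\begin{lemma}\label{lem:calib}
Suppose the data calibrate each level $j=1,\dots,J$ with mesh $\eta_j$. Then every weak rationalization $\succeq\in\Rmon$ satisfies
$\norm{m_\succeq-m_{\succeq^*}}\leq(2b/a)(r_J+\sum_j\eta_j)$.
\end{lemma}

\begin{proof}
Write $m$ and $m^*$ for the two diagonal utilities. Let $e_j$ be the supremum of $|m-m^*|$ over the curves $\xi_s$ with $s\in\Lambda_j$. Since $\xi_0$ is the diagonal, $e_0=0$.

Let $x=\xi_s(t)$ with $s\in\Lambda_j$. Round $t$ down to $\eta_j\Ze$ to get a point $x_0\leq x$ on the same curve, and let $y^+\rev x_0\rev y^-$ be as in \eqref{eq:bracket}. By Lemma~\ref{lem:metric}(1),
\[
m^*(y^-)\geq m^*(y^+)-\tfrac ba\eta_j\geq m^*(x_0)-\tfrac ba\eta_j\geq m^*(x)-\tfrac{2b}a\eta_j .
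\]
Also $m(x)\geq m(y^-)\geq m^*(y^-)-e_{j-1}$. Rounding up gives the symmetric bounds, so $e_j\leq e_{j-1}+(2b/a)\eta_j$.

Any $x\in X$ equals $\xi_s(t)$ with $t=x_n$ and $s_i=x_i-x_n$. Choose $s'\in\Lambda_J$ within $r_J$ of $s$. By \eqref{eq:dom}, $x$ lies between the points $\xi_{s'}(t\pm r_J)$, and both are within $2r_J$ of $x$. Hence $|m(x)-m^*(x)|\leq e_J+(2b/a)r_J$.
\end{proof}

Calibration is done with \df{price lists}. Suppose $\xi_{\hat s}(t^+)\rev x\rev\xi_{\hat s}(t^-)$ is already known, with $t^-<t^+$. Compare $x$ with $\xi_{\hat s}(t^-+i\eta)$ for each integer $0<i<(t^+-t^-)/\eta$, omitting comparisons of $x$ with itself. Take the largest integer $i\in[0,(t^+-t^-)/\eta)$ for which $x\rev\xi_{\hat s}(t^-+i\eta)$. Then $\xi_{\hat s}(t^-+(i+1)\eta)\rev x$, because this bundle either was chosen over $x$ or dominates $\xi_{\hat s}(t^+)$. So at most $(t^+-t^-)/\eta$ simultaneous questions give a bracket of the form \eqref{eq:bracket}, with $t'\in[t^-,t^+]$.

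For $x=\xi_s(t)$ we may take $t^\pm=t\pm r_j$, by \eqref{eq:dom}. If $\eta\leq1$, a fixed questionnaire therefore calibrates level $j$ with mesh $\eta$ using at most
\begin{equation}\label{eq:cost}
(2/r_j)^{n-1}\cdot(4/\eta)\cdot(2r_j/\eta)=2^{n+2}r_j^{2-n}\eta^{-2}
\end{equation}
questions.

For $n=2$, take $\eta_j=r_J/J$. The total over $j\leq J$ is at most $16J^3r_J^{-2}$. For $n\geq3$, take $\eta_j=r_J(r_J/r_j)^{1/8}$. The total is at most
\[
2^{n+2}r_J^{-n}\sum_{j\leq J}(r_J/r_j)^{n-9/4}\leq 2^{n+4}r_J^{-n}.
\]
In both cases $\sum_j\eta_j\leq Cr_J$, so Lemmas~\ref{lem:metric}(2) and~\ref{lem:calib} give $\diam\cP\leq Cr_J$. Take the largest $J$ for which the bound on the total is at most $k$. Then $r_J\leq C\rho_n(k)$. If no $J\geq1$ qualifies, then $k$ is bounded and the empty questionnaire will do. \qed

\section{Proof of Theorem~\ref{thm:network}}

In this appendix all constants are absolute. Put
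\[
\beta=(\gamma L/k)^{1/2},\qquad r_j=2^{-j}\quad(1\leq j\leq L).
\]
The event to be bounded is $D_\theta(p,q)<\gamma L\beta$. Since $L\leq\sqrt k$, we have $\beta\leq k^{-1/4}\leq r_L$.

Think of $\omega=(\sigma,\theta,\tau)\in\Re^3$ as the point $(\sigma,\tau)$ together with the line of slope $\theta$ through it. Define three flows, which slide the point, rotate the line, and translate both:
\[
S_r\omega=(\sigma+r,\theta,\tau+\theta r),\quad R_\alpha\omega=(\sigma,\theta+\alpha,\tau),\quad T_w\omega=(\sigma,\theta,\tau+w).
\]
The flow $T$ commutes with the other two, and
\begin{equation}\label{eq:comm}
S_rR_\alpha=T_{\alpha r}R_\alpha S_r .
\end{equation}
A function $f$ is \df{$K$-Lipschitz along $S$} if $|f(S_r\omega)-f(\omega)|\leq K|r|$ for all $r$ and $\omega$. The same terminology applies to $R$ and $T$.

\subsection{Detecting cheap routes}
Let $e$ range over the directed jumps whose endpoints have different first coordinates. There are at most $2k$ of them. Let $(s_e,t_e)$ be the starting point of $e$, let $d_e>0$ be its horizontal length, and let $\theta_e$ be its slope. Its cost is $d_e|\theta-\theta_e|$. The \df{class} of $e$ at level $j$ is
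\[
\nu(e,j)=\max\{0,\lceil\log_2(d_e/r_j)\rceil\}.
\]
With $A=2^{\nu(e,j)/4}$, put
\[
W_{e,j}(\omega)=1+\frac{|\sigma-s_e|}{r_j}+\frac{A^2r_j|\theta-\theta_e|}{\beta}+\frac{|\tau-t_e-\theta_e(\sigma-s_e)|}{A\beta}.
\]
For integers $\nu\geq0$, define
\[
f_{j,\nu}=\min\Big\{1,\ 2\cdot7^4\sum_{e:\,\nu(e,j)=\nu}\min\{1,d_e/r_j\}\,W_{e,j}^{-4}\Big\}.
\]

\begin{lemma}\label{lem:f}
We have $\sum_{j,\nu}\E f_{j,\nu}\leq C\gamma L$. With $A=2^{\nu/4}$, the function $f_{j,\nu}$ is Lipschitz along $S$, $R$ and $T$ with the respective constants
\[
4/r_j,\qquad 4A^2r_j/\beta,\qquad 4/(A\beta).
\]
\end{lemma}

\begin{proof}
An affine change of variables gives $\int_{\Re^3}W_{e,j}^{-4}=C\beta^22^{-\nu(e,j)/4}$. For each $e$, the sum $\sum_j\min\{1,d_e/r_j\}2^{-\nu(e,j)/4}$ is bounded by two convergent geometric series. So the expectations add up to at most $Ck\beta^2=C\gamma L$.

Along $S$, the function $W_{e,j}$ changes at rate at most $1/r_j+|\theta-\theta_e|/(A\beta)\leq W_{e,j}/r_j$. Along $R$ and $T$ it changes at rates at most $A^2r_j/\beta$ and $1/(A\beta)$, and $W_{e,j}\geq1$. Thus $\log W_{e,j}^{-4}$ has the three stated Lipschitz constants. So does the logarithm of any nonempty positive combination of the functions $W_{e,j}^{-4}$ of class $\nu$. Finally, $y\mapsto\min\{1,\exp y\}$ is $1$-Lipschitz.
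\end{proof}

Let
\[
H=\Big\{h\in\Re^L:\ |h_L|+\sum_{j<L}|h_j-h_{j+1}|\leq\gamma L\beta\Big\},\qquad
Z^\nu_h(\omega)=\sum_{j=1}^Lf_{j,\nu}(T_{h_j}\omega),
\]
where $Z^\nu_h$ is defined for every $h\in\Re^L$.

\begin{lemma}\label{lem:route}
If $\omega\in[0,1]^3$ and $D_\theta(p,q)<\gamma L\beta$, then $\sum_\nu Z^\nu_h(\omega)\geq L/2$ for some $h\in H$.
\end{lemma}

\begin{proof}
Take a cheapest route that repeats no jump. Regard it as a polygonal curve, with the cost of each step spread uniformly over its segment. Call $g(z)=\ell_\theta(z)-\ell_\theta(p)$ the \df{height} of $z$. Since $\theta\in[0,1]$, the variation of $g$ on any portion of the curve is at most the cost of that portion.

Let \df{stage $j$} run from the first time that $|s-\sigma|=r_j$ to the first time that $|s-\sigma|=2r_j$. The stages occur in the order $L,\dots,1$ and do not overlap. Let $h_j$ be the height at the start of stage $j$. Then $h\in H$.

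Discard the levels $j$ whose stage costs more than $\beta/2$. There are at most $2\gamma L$ of them. Also discard level $j$ if some jump $e$ of the route has
\[
\nu=\nu(e,j)\geq1\quad\text{and}\quad|\theta-\theta_e|>2^{-\nu/2}\beta/r_j .
\]
In that case $d_e>2^{\nu-1}r_j$, so the cost $y$ of $e$ satisfies $y>2^{\nu/2-1}\beta\geq\nu\beta/4$. For a given $e$, each positive class occurs at no more than one level. So $e$ causes at most $4y/\beta$ levels to be discarded, and the second rule discards at most $4\gamma L$ levels in all. At least $L-6\gamma L\geq L/2$ levels remain.

Fix a remaining level $j$. Stage $j$ travels at least $r_j$ horizontally. The portions that cost at least $\beta/r_j$ per unit of horizontal travel account for at most $r_j/2$ of this. They include all walks, because $\beta\leq r_j$. Let $\mathcal E_j$ be the set of jumps that contribute positive horizontal travel to the stage and have $|\theta-\theta_e|<\beta/r_j$. No jump is repeated, so $\sum_{e\in \mathcal E_j}d_e\geq r_j/2$, and hence
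\begin{equation}\label{eq:weights}
\sum_{e\in \mathcal E_j}\min\{1,d_e/r_j\}\geq1/2 .
\end{equation}

Let $e\in \mathcal E_j$. We bound the three nonconstant terms of $W_{e,j}(T_{h_j}\omega)$. The jump starts before stage $j$ ends, so the first term is at most $2$. The second is at most $1$: for class $0$ by the definition of $\mathcal E_j$, and for positive classes because $j$ was not discarded. For the third, take a point $z=(s,t)$ of $e$ that is visited during the stage. Then
\[
t_e+\theta_e(\sigma-s_e)=t+\theta_e(\sigma-s)=\tau+g(z)+(\theta-\theta_e)(s-\sigma),
\]
which is within $\beta/2+2\beta$ of $\tau+h_j$. Thus $W_{e,j}(T_{h_j}\omega)<7$. By \eqref{eq:weights} and the subadditivity of $\min\{1,\cdot\}$, we get $\sum_\nu f_{j,\nu}(T_{h_j}\omega)\geq1$. Now sum over the remaining levels.
\end{proof}

\subsection{Concentration}
We use the subgaussian norm $\norm Y_*=\sup_{P\geq1}P^{-1/2}(\E|Y|^P)^{1/P}$. If $P\geq1$ and $Y_1,Y_2,\dots$ are at most $\exp P$ random variables, then bounding $\max_i|Y_i|^P$ by $\sum_i|Y_i|^P$ gives
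\begin{equation}\label{eq:max}
\E\max_i|Y_i|\leq3\sqrt P\,\max_i\norm{Y_i}_* .
\end{equation}
The Azuma--Hoeffding inequality \citep{Azuma} states that a sum $Y$ of martingale differences, bounded in absolute value by constants $b_i$, satisfies $\Pr(|Y|\geq y)\leq2\exp(-y^2/(2\sum_i b_i^2))$. Consequently $\norm Y_*\leq C(\sum_i b_i^2)^{1/2}$.

\begin{lemma}\label{lem:lac}
Let $M\geq2$, and let $\lambda_1,\dots,\lambda_L\in(0,1]$ be a geometric progression with ratio $2$ or $1/2$. Let $F_j:\Re\to[0,1]$ be $(M/\lambda_j)$-Lipschitz, and let $|v_j|\leq M\lambda_j$. If $x$ is uniform on $[0,1]$, then
\[
\Big\|\sum_{j=1}^L\big(F_j(x+v_j)-F_j(x)\big)\Big\|_*\leq C\sqrt L\log M .
\]
\end{lemma}

\begin{proof}
Let $G_j=F_j(\cdot+v_j)-F_j$ and $Y=\sum_jG_j$. Then $|G_j|\leq1$, the function $G_j$ is $(2M/\lambda_j)$-Lipschitz, and its integral over any interval is at most $|v_j|$ in absolute value. Let $\E_i$ denote averaging over the dyadic intervals of length $2^{-i}$. Put $\Delta_0=\E_0$ and $\Delta_i=\E_i-\E_{i-1}$ for $i\geq1$. The three properties of $G_j$ give
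\[
|\Delta_iG_j|\leq b_{ij}:=4\min\Big\{1,\ \frac{M}{\lambda_j2^i},\ M\lambda_j2^i\Big\}.
\]
For $i=0$, the middle bound holds because $\lambda_j\leq1$.

Along each row and each column of $(b_{ij})$, the numbers $\lambda_j2^i$ form a geometric progression with ratio $2$ or $1/2$. So every row sum and every column sum is at most $C\log M$. It follows that $|\E Y|\leq C\log M$ and
\[
\sum_{i\geq1}\sup|\Delta_iY|^2\leq C\log M\sum_{i,j}b_{ij}\leq CL\log^2M .
\]
Apply the Azuma--Hoeffding inequality to the uniformly convergent sum $Y-\E Y=\sum_{i\geq1}\Delta_iY$.
\end{proof}

The next lemma is the key step. The size of the vertical displacement enters only through its logarithm.

\begin{lemma}\label{lem:incr}
Let $A=2^{\nu/4}$. If $h,h'\in\Re^L$ and $\norm{h-h'}\leq V\beta$, then
\[
\norm{Z^\nu_h-Z^\nu_{h'}}_*\leq C\sqrt L\log(2A+V).
\]
\end{lemma}

\begin{proof}
Let $\alpha_j=(h_j-h'_j)/r_j$, so that $|\alpha_j|\leq V\beta/r_j$. Define $g_j^0=f_{j,\nu}\circ T_{h'_j}$ and
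\[
g^1_j=g^0_j\circ S_{r_j},\quad g^2_j=g^1_j\circ R_{\alpha_j},\quad g^3_j=g^2_j\circ S_{-r_j},\quad g^4_j=g^3_j\circ R_{-\alpha_j}.
\]
By \eqref{eq:comm}, $g^4_j=g^0_j\circ T_{\alpha_jr_j}=f_{j,\nu}\circ T_{h_j}$. Therefore
\[
Z^\nu_h-Z^\nu_{h'}=Y_1+Y_2+Y_3+Y_4,\qquad\text{where }Y_i=\sum_j(g^i_j-g^{i-1}_j).
\]
Put $K=4A^2$. By Lemma~\ref{lem:f}, $g^0_j$ is Lipschitz along $S$, $R$ and $T$ with constants $K/r_j$, $Kr_j/\beta$ and $K/\beta$. Using \eqref{eq:comm} again,
\begin{align*}
g^1_j(R_y\omega)&=g^0_j(T_{yr_j}R_y\,S_{r_j}\omega),\\
g^2_j(S_y\omega)&=g^0_j(T_{-\alpha_jy}S_y\,S_{r_j}R_{\alpha_j}\omega),\\
g^3_j(R_y\omega)&=g^0_j(R_y\,T_{\alpha_jr_j}R_{\alpha_j}\omega).
\end{align*}
Hence, with $M=K(2+V)$, the functions $g^1_j$ and $g^3_j$ are $(Mr_j/\beta)$-Lipschitz along $R$, and the functions $g^0_j$ and $g^2_j$ are $(M/r_j)$-Lipschitz along $S$.

For $Y_2$ and $Y_4$, condition on $(\sigma,\tau)$ and apply Lemma~\ref{lem:lac} in the variable $\theta$, with $\lambda_j=\beta/r_j\leq 1$ and $v_j=\pm\alpha_j$.

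For $Y_1$ and $Y_3$, use the coordinates $(\sigma,\theta,\tau-\theta\sigma)$, in which $S$ translates the first coordinate and fixes the others. In these coordinates the law of $\omega$ is at most twice the uniform law on $[0,1]^2\times[-1,1]$. So, at the cost of a factor $2$, we may use that uniform law. Condition on the last two coordinates and apply Lemma~\ref{lem:lac} in $\sigma$, with $\lambda_j=r_j$ and $v_j=\pm r_j$.

In all four cases $\norm{Y_i}_*\leq C\sqrt L\log M$, and $M\leq(2A+V)^3$.
\end{proof}

\begin{lemma}\label{lem:chain}
For every $\nu\geq0$,
$\ \E\sup_{h\in H}Z^\nu_h\leq\E Z^\nu_0+CL\gamma^{1/5}(1+\nu)2^{-\nu/20}$.
\end{lemma}

\begin{proof}
Let $A=2^{\nu/4}$ and $y_i=2^i\gamma^{1/5}A^{4/5}$. Let $I$ be the least $i\geq0$ with $y_i>\gamma L$.

Given $h\in H$, move along the real line from $0$ to $h_L$, then to $h_{L-1}$, and so on. Let $h^i_j$ be the point of $y_i\beta\Ze$ most recently visited on arrival at $h_j$. Then $\norm{h-h^i}\leq y_i\beta$. Each change of the most recently visited lattice point uses up length $y_i\beta$. So the $L$ increments of $h^i$, in units of $y_i\beta$, are integers whose absolute values add up to at most $K_i=\lfloor\gamma L/y_i\rfloor$. In particular $h^I=0$. The number of possible vectors $h^i$ is at most
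\[
\binom{2L+K_i}{K_i}=\sum_l\binom{2L}{l}\binom{K_i}{l}\leq\sum_l\frac{(2LK_i)^l}{(l!)^2}\leq\exp\big(2\sqrt{2LK_i}\big).
\]
For $i<I$ there are thus at most $\exp P_i$ possible pairs $(h^i,h^{i+1})$, where $P_i=6L\sqrt{\gamma/y_i}$. Here $P_i\geq1$ because $y_i\leq\gamma L$. Each pair satisfies $\norm{h^i-h^{i+1}}\leq3y_i\beta$. By \eqref{eq:max} and Lemma~\ref{lem:incr},
\begin{align*}
\E\sup_{h\in H}|Z^\nu_{h^i}-Z^\nu_{h^{i+1}}|&\leq CL(\gamma/y_i)^{1/4}\log(2A+3y_i)\\
&\leq CL(\gamma/A)^{1/5}\,2^{-i/4}(1+i)(1+\nu).
\end{align*}
The Lipschitz bound along $T$ in Lemma~\ref{lem:f} gives
\[
|Z^\nu_h-Z^\nu_{h^0}|\leq4Ly_0/A=4L(\gamma/A)^{1/5}.
\]
Add these bounds over $0\leq i<I$, and note that $A^{-1/5}=2^{-\nu/20}$.
\end{proof}

We can now finish the proof of the theorem. By Lemmas~\ref{lem:route}, \ref{lem:chain} and~\ref{lem:f},
\[
\frac L2\Pr\big(D_\theta(p,q)<\gamma L\beta\big)\leq\sum_{\nu\geq0}\E\sup_{h\in H}Z^\nu_h\leq C\gamma L+CL\gamma^{1/5}.
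\]
Divide by $L/2$. \qed

\section{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:volume}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants in this proof may depend on $\eta$, $a$ and $b$. Choose a nondegenerate interval $[\mu_0,\mu_1]\subset(a/b,b/a)$ that leaves out measure at most $\eta/2$. Use the affine coordinates
\[
s=K(\mu_1-\mu_0)(x_1-\tfrac12),\qquad t=K\big(x_2-\tfrac12+\mu_1(x_1-\tfrac12)\big),
\]
with $K$ so large that the image of $X$ contains $[0,2]^2$. For $\mu=\mu_1-\theta(\mu_1-\mu_0)$, the function $\ell_\theta$ equals $K(\mu x_1+x_2)$ plus a constant, so it represents $\succeq_\mu$.

Choose $\gamma\leq 1/12$ with $C\gamma^{1/5}(\mu_1-\mu_0)\leq\eta/2$, where $C$ is the constant of Theorem~\ref{thm:network}. By that theorem and Fubini's, for all $\mu\in[\mu_0,\mu_1]$ outside a set of measure at most $\eta/2$ there are $p,q\in X$ with
\[
\ell_\theta(p)=\ell_\theta(q)\quad\text{and}\quad D_\theta(p,q)\geq(\gamma L)^{3/2}k^{-1/2}.
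\]
Fix such $\mu$, $p$ and $q$. For a constant $\lambda\in(0,1)$, define
\[
v(z)=\ell_\theta(z)+\lambda D_\theta(p,z).
\]

Because walks are allowed, the difference quotients of $v$ in $x_1$ and $x_2$ are within $\lambda K(2\mu_1+1)$ of $K\mu$ and $K$, respectively. On $[\mu_0,\mu_1]$, the quantity $\max\{\mu,1/\mu\}$ has a maximum strictly below $b/a$. So for a small enough $\lambda$, independent of $\mu$ and $\Sigma$, a positive multiple of $v$ belongs to $\U$, and the multiplier is bounded below by a positive constant. Let $\succeq\in\R$ be the preference that $v$ represents.

Because jumps are allowed, each $\{z,z'\}\in\Sigma$ satisfies
\[
|D_\theta(p,z)-D_\theta(p,z')|\leq|\ell_\theta(z)-\ell_\theta(z')|.
\]
As $\lambda<1$, the differences $v(z)-v(z')$ and $\ell_\theta(z)-\ell_\theta(z')$ are both positive, both negative, or both zero. Hence $\succeq\in\cQ(\Sigma,\succeq_\mu)$.

Finally, $p\succeq_\mu q$, while $v(q)-v(p)=\lambda D_\theta(p,q)$. Lemma~\ref{lem:metric}(3), applied to the multiple of $v$ in $\U$, gives $\delta_C(\succeq,\succeq_\mu)\geq\kappa L^{3/2}k^{-1/2}$. Since $L\geq\frac18\log_2k$, the theorem follows.
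\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:volume}]
Let $u$ be the linear utility. Choose $\lambda>0$ so that its coefficients lie in $[a+\lambda,b-\lambda]$. Divide $X$ into $(\lfloor k^{1/n}\rfloor+1)^n>k$ equal cubes, of side $d\geq k^{-1/n}/2$. One of them has no alternative of $\Sigma$ in its interior. Let $p$ be its center. Since $n\geq2$, there is a point $q$ on its boundary with $u(q)=u(p)$. The function
\[
v(x)=u(x)-\lambda\max\{0,\ d/2-\norm{x-p}\}
\]
belongs to $\U$, agrees with $u$ at every alternative of $\Sigma$, and has $v(q)-v(p)=\lambda d/2$. Apply Lemma~\ref{lem:metric}(3).
\end{proof}

\section{Proof of Theorem~\ref{thm:rounds} and Corollary~\ref{cor:seq}}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
\emph{Lower bounds.} Run an experiment of accuracy $\ep$, with at most $k$ questions, on a subject who reports $c_{\succeq^*}$. Let $\Sigma$ be the set of pairs that he is shown. By induction on the rounds, a subject who reports $c_\succeq$ for some $\succeq\in\cQ(\Sigma,\succeq^*)$ is shown the same pairs and receives the same estimate. So $\diam\cQ(\Sigma,\succeq^*)\leq2\ep$.

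Take $\succeq^*$ represented by $\frac{a+b}2\sum_ix_i$. Proposition~\ref{prop:volume} gives $k\geq\kappa\ep^{-n}$, for any number of rounds. If $n=2$ and there is one round, then $\Sigma$ does not depend on the subject. Theorem~\ref{thm:lower}, with $\eta<b/a-a/b$, then gives $k\geq\kappa\ep^{-2}\log^3k$. Since $k\geq1/\ep$ for small $\ep$, this is the desired bound.

\emph{One round.} Use the questionnaire of Theorem~\ref{thm:upper} and output any weak rationalization in $\Rmon$. This gives the upper bounds on $N_1$. As $N_\infty\leq N_2\leq N_1$, it remains only to bound $N_2$ when $n=2$.

\emph{Two rounds, two goods.} In the notation of Appendix~\ref{app:upper}, put
\[
\zeta_j=(r_jr_J)^{1/2},\qquad\eta_j=r_J(r_J/r_j)^{1/8},
\]
so that $\eta_j\leq\zeta_j\leq1/2$. In the first round, calibrate each level $j\leq J$ with mesh $\zeta_j$. By \eqref{eq:cost}, this takes at most $\sum_j16/(r_jr_J)\leq32r_J^{-2}$ questions.

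Fix $j$ and $s\in\Lambda_j$. Let $t_0<\dots<t_N$ be the consecutive multiples of $\zeta_j$, from the largest one that is at most $-1$ to the smallest one that is at least $2$. Then $N\zeta_j\leq4$. The first round yields numbers $t'_i\in[-3/2,5/2]$ with
\[
\xi_{\hat s}(t'_i+\zeta_j)\rev\xi_s(t_i)\rev\xi_{\hat s}(t'_i).
\]
Both curves are nondecreasing, so these relations persist when $t'_i$ is replaced by $\max_{l\leq i}t'_l$. We may therefore assume that $t'_i$ is nondecreasing in $i$.

Each of the at most $2\zeta_j/\eta_j$ points $t\in\eta_j\Ze\cap[t_i,t_{i+1}]$ satisfies
\[
\xi_{\hat s}(t'_{i+1}+\zeta_j)\rev\xi_s(t)\rev\xi_{\hat s}(t'_i).
\]
In the second round, give it a price list of mesh $\eta_j$ between these bounds. The number of questions for the curve $\xi_s$ is at most
\[
\sum_{i<N}\frac{2\zeta_j}{\eta_j}\cdot\frac{t'_{i+1}-t'_i+\zeta_j}{\eta_j}\leq\frac{16\zeta_j}{\eta_j^2}.
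\]
Level $j$ has at most $2/r_j$ curves, so the second round takes at most
\[
32r_J^{-2}\sum_{j\leq J}(r_J/r_j)^{1/4}\leq Cr_J^{-2}
\]
questions. Every level $j$ is now calibrated with mesh $\eta_j$, and $\sum_j\eta_j\leq Cr_J$. By Lemmas~\ref{lem:metric}(2) and~\ref{lem:calib}, any weak rationalization in $\Rmon$ is within $Cr_J$ of $\succeq^*$. Take the least $J$ with $Cr_J\leq\ep$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seq}]
In the odd positions, list one after another the questionnaires that Theorem~\ref{thm:upper} provides for the sizes $2,4,8,\dots$. In the even positions, enumerate all pairs from a countable dense set that contains their alternatives. This sequence is exhaustive. For $k\geq8$, the set $\Sigma_k$ contains the questionnaire for some size between $k/8$ and $k$. Adding questions can only shrink $\cP$, so the first claim follows.

For the second claim, fix $\eta>0$, and let $O_k$ be the exceptional set that Theorem~\ref{thm:lower} assigns to $\Sigma_k$. If the ratio tends to zero at $\mu$, then $\mu\in O_k$ for all large $k$. By Fatou's lemma, $\liminf_kO_k$ has measure at most $\eta$. Since $\eta$ was arbitrary, the set of such $\mu$ is null.
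\end{proof}

\end{document}
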